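# A short proof of the asymptotics of extreme geometric quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girard and Stupfler showed that an extreme geometric quantile of a square integrable random vector is governed, to first order, by the mean and covariance matrix of that vector. We give a short proof of their two theorems, on direction and on magnitude. The random vector is projected onto the sphere that is centered at the quantile and passes through the origin. The first theorem then follows from the convergence of the mean of this projection, and the second from the convergence of its variance. One application of the triangle inequality justifies both limits.

**AMS Subject Classifications:** 62H05, 62G20, 62G32.

**Keywords:** Geometric quantile, extreme quantile, spatial sign.

## 1 Introduction

Let $X$ be a random vector in $\mathbb{R}^d$, $d\ge 2$. Write $B^d$ for the open Euclidean unit ball and $S^{d-1}$ for the unit sphere. Following Chaudhuri (1996), the geometric quantile $q(v)$ with index $v\in B^d$ minimizes

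$$q\mapsto \mathbb{E}\big(\|X-q\|-\|X\|\big)-\langle v,q\rangle \tag{1}$$

over $\mathbb{R}^d$. The quantile is called extreme when $\|v\|\to1$. Girard and Stupfler (2013, 2017) proved that, if $X$ has a finite covariance matrix $\Sigma$, then

$$\|q(\alpha u)\|^2(1-\alpha)\to\tfrac12(\operatorname{tr}\Sigma-u'\Sigma u)\quad\text{as }\alpha\uparrow1$$

for each $u\in S^{d-1}$. They also obtained an expansion of the direction of $q(\alpha u)$ when $X$ is integrable.

This work has been continued in several ways. Girard and Stupfler (2015) treat regularly varying distributions that lack these moments. Paindaveine and Virta (2021) establish the divergence and the limiting direction of extreme quantiles when atoms are allowed. Singha *et al.* (2023, 2026) obtain sample versions, moment-free bounds and higher-order expansions, the last of which are built on the lemmas of Girard and Stupfler. We are not aware of an earlier proof of the limit above that avoids the method of those lemmas. It consists of two Taylor expansions, each with its own domination argument, which are then recombined in an orthonormal basis.

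The present proof replaces these steps with two elementary facts, neither of which is new. The first is that a random unit vector $S$ has total variance $1-\|\mathbb{E}S\|^2$. This is standard in directional statistics (Mardia and Jupp, 2000). Its closest use is by Singha *et al.* (2026, Proposition 3.6), who apply an equivalent identity to compare geometric quantile regions with Tukey depth regions. The second is the inequality $\big\|a/\|a\|-b/\|b\|\big\|\le 2\|a-b\|/\|a\|$; see Massera and Schäffer (1958) and Dunkl and Williams (1964). Our contribution is to observe that, together, they reduce both theorems to dominated convergence for a single sequence of random vectors.

Section 2 states the theorems. Section 3 describes the geometry behind the argument and gives an example. Section 4 contains the complete proofs and does not depend on Section 3.

## 2 Main results

Throughout, the distribution of $X$ has no atoms and is not concentrated on a line. This is the setting of Girard and Stupfler (2017), and it includes the case of a density considered in their 2013 preprint. The function (1) then has exactly one minimizer for each $v\in B^d$ (see Paindaveine and Virta, 2021, Theorem 1). This fact serves only to define $q(v)$, since the proofs apply to any minimizer.

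Fix $u\in S^{d-1}$ and a sequence $(u_n)\subset B^d$ with $u_n\to u$. The first result concerns the direction of $q(u_n)$.

**Theorem 1.** *If $\mathbb{E}\|X\|<\infty$, then*

$$q(u_n)-\|q(u_n)\|\,u_n\to\mathbb{E}\big(X-\langle X,u\rangle u\big).$$

*If in addition $(u_n)\subset\mathbb{R}u$, then*

$$q(u_n)-\|q(u_n)\|\,u\to\mathbb{E}\big(X-\langle X,u\rangle u\big).$$

The second and main result concerns its magnitude.

**Theorem 2.** *If $\mathbb{E}\|X\|^2<\infty$ and $\Sigma$ denotes the covariance matrix of $X$, then*

$$\|q(u_n)\|^2\,(1-\|u_n\|)\to\frac12\big(\operatorname{tr}\Sigma-u'\Sigma u\big).$$

These statements contain Theorems 1 and 2 of Girard and Stupfler (2013), which correspond to Theorem 2.2 of the journal version. Their hypothesis $(u_n)\subset\mathbb{R}u$ is not needed in Theorem 2.

## 3 Examples and illustrations

### 3.1 The geometry of the argument

Consider the sphere with center $q(u_n)$ that passes through the origin, and let $Y_n$ be the point of this sphere nearest to $X$. The first-order condition for (1) gives the mean and total variance of $Y_n$ exactly:

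$$\mathbb{E}Y_n=q(u_n)-\|q(u_n)\|u_n,\qquad \mathbb{E}\|Y_n-\mathbb{E}Y_n\|^2=\|q(u_n)\|^2(1-\|u_n\|^2).$$

As its center recedes in the direction $u$, the sphere flattens into the hyperplane $u^\perp$, and $Y_n$ tends to the orthogonal projection of $X$ onto $u^\perp$. This explains why only that projection appears in the two limits.

It also shows where the original proof is shortened. Lemmas 2 and 3 of Girard and Stupfler (2013) amount to the convergence of $\mathbb{E}Y_n$ and of $\mathbb{E}\|Y_n\|^2$. There, each integrand is expanded and then bounded separately inside and outside a ball, and the second bound requires maximizing an auxiliary function. Once the second integrand is recognized as a squared norm, the bound $\|Y_n\|\le2\|X\|$ serves for both. Using the variance in place of the second moment also removes the final computation in coordinates.

### 3.2 An explicit case

Let $X$ be uniform on $S^2\subset\mathbb{R}^3$, so that $\Sigma=I/3$ and each coordinate of $X$ is uniform on $[-1,1]$. For $\|q\|=r>1$,

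$$\mathbb{E}\|X-q\|=\frac12\int_{-1}^1\sqrt{r^2+1-2rt}\,dt=r+\frac1{3r}.$$

Setting the gradient of the convex function (1) equal to zero gives

$$q(\alpha w)=\frac{w}{\sqrt{3(1-\alpha)}},\qquad w\in S^2,\quad \tfrac23<\alpha<1.$$

The limit $1/3$ in Theorem 2 is therefore attained exactly.

This example also shows that the extra hypothesis in the second part of Theorem 1 cannot be dropped. Take $u_n=(1-1/(3n^4))w_n$ for $n\ge2$, where $w_n\in S^2$ and $\|w_n-u\|=1/n$. Then $q(u_n)=n^2w_n$, so $q(u_n)-\|q(u_n)\|u$ has norm $n$.

## 4 Proofs

Write $q_n=q(u_n)$ and $r_n=\|q_n\|$. Since $X\ne q_n$ almost surely, we may define

$$S_n=\frac{q_n-X}{\|q_n-X\|},\qquad Y_n=q_n-r_nS_n,\qquad Y=X-\langle X,u\rangle u .$$

The map $q\mapsto\|X-q\|-\|X\|$ is $1$-Lipschitz, and almost surely has gradient $S_n$ at $q_n$. We may therefore differentiate (1) under the expectation at its minimizer $q_n$. This gives the first identity below, and the second follows because $\|S_n\|=1$:

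$$\mathbb{E}S_n=u_n,\qquad \mathbb{E}\|S_n-u_n\|^2=1-\|u_n\|^2. \tag{2}$$

Both theorems follow from the next lemma, which needs no moment assumption.

**Lemma 1.** *One has $r_n\to\infty$ and $v_n:=q_n/r_n\to u$. Moreover, almost surely, $\|Y_n\|\le2\|X\|$ and $Y_n\to Y$.*

**Proof of Lemma 1.** Since $X=q_n-\|q_n-X\|S_n$, we have

$$Y_n=X-\delta_nS_n,\qquad\text{where }\ \delta_n=\|q_n\|-\|q_n-X\|. \tag{3}$$

The triangle inequality gives $|\delta_n|\le\|X\|$, and hence $\|Y_n\|\le2\|X\|$.

By (2), $S_n\to u$ in probability. If a subsequence of $(q_n)$ converged to some $q$, then passing to the limit in $X=q_n-\|q_n-X\|S_n$ would put $X$ almost surely on the line $q+\mathbb{R}u$, which is excluded. Thus $r_n\to\infty$.

It follows that $v_n-S_n=Y_n/r_n\to0$ almost surely. This difference has norm at most $2$, so its mean $v_n-u_n$ also tends to $0$. Hence $v_n\to u$, and $S_n\to u$ almost surely.

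Finally, the Cauchy–Schwarz inequality gives

$$\langle X,S_n\rangle=\langle q_n,S_n\rangle-\|q_n-X\|\ \le\ \delta_n\ \le\ \|q_n\|-\langle q_n-X,v_n\rangle=\langle X,v_n\rangle .$$

So $\delta_n\to\langle X,u\rangle$ almost surely, and (3) yields $Y_n\to Y$. ∎

**Proof of Theorem 1.** By (2), Lemma 1 and dominated convergence,

$$q_n-r_nu_n=\mathbb{E}Y_n\to\mathbb{E}Y,$$

which is the first statement. If $(u_n)\subset\mathbb{R}u$, then $u_n=\|u_n\|u$ for large $n$, and the second statement follows from

$$\|r_nu-r_nu_n\|=r_n(1-\|u_n\|)\le r_n\big(1-\langle u_n,v_n\rangle\big)=\langle\mathbb{E}Y_n,v_n\rangle\to\langle\mathbb{E}Y,u\rangle=0 .\qquad∎$$

**Proof of Theorem 2.** By Lemma 1 and dominated convergence, $Y_n\to Y$ in $L^2$. Since $Y_n-\mathbb{E}Y_n=-r_n(S_n-u_n)$, equation (2) gives

$$r_n^2(1-\|u_n\|^2)=\mathbb{E}\|Y_n-\mathbb{E}Y_n\|^2\to\mathbb{E}\|Y-\mathbb{E}Y\|^2 .$$

By Pythagoras' theorem, the limit equals $\mathbb{E}\|X-\mathbb{E}X\|^2-\operatorname{Var}\langle X,u\rangle=\operatorname{tr}\Sigma-u'\Sigma u$. Dividing by $1+\|u_n\|$, which tends to $2$, gives the result. ∎
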